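# THE QUANTUM CHERNOFF BOUND FOR A DIVIDED SAMPLE

Claude

*Autonomous unpublished manuscript*

We study the discrimination of two quantum states from $n$ copies divided among several laboratories. We prove that separable measurements attain the quantum Chernoff exponent whenever the number of laboratories is $o(n)$. Blocks of a fixed size $k$ lose $O(k^{-1}\log k)$ in the exponent, and for noncommuting states of full rank the loss is positive.

For such states, classical communication is strictly weaker. We determine the exact exponent of one-way protocols for every division into fixed shares; it always lies below the Chernoff exponent. Two rounds of communication close the gap if the shares grow fast enough, and no number of rounds closes it if all shares are small. The constructions rest on a decomposition of the identity which turns the Nussbaum–Szkoła distributions into the outcomes of a measurement.

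**1. Introduction.** In the classical problem of testing between two laws, nothing is lost if the sample is divided among several laboratories. Each reports its likelihood ratio, the reports are multiplied, and the resulting test attains Chernoff's exponent [7].

For two density operators $\rho$ and $\sigma$, the minimal Bayesian error probability from $n$ copies decays with the exponent

$$\xi=-\log\inf_{0<s<1}\operatorname{Tr}[\rho^{1-s}\sigma^s].\tag{1}$$

Nussbaum and Szkoła [18] proved that no test does better, by comparing the quantum problem with a pair of classical distributions. Audenaert et al. [2] proved that (1) is attained. Their test acts jointly on all copies, and a divided quantum sample does not permit this. It is then natural to ask how much of the joint measurement the bound really needs.

Earlier work has concentrated on laboratories holding one copy each. Individual measurements suffice when one of the states is pure [1, 15]. For mixed states, repeating a fixed measurement generally falls short [6], and choosing successive measurements adaptively does not improve the exponent [11]. Calsamiglia et al. [5] gave numerical evidence, for qubits, that a gap remains under arbitrary local operations and classical communication. Conlon et al. [8] examined repeated measurements on blocks of copies. By the asymptotic formula for measured Rényi divergences [13], the best exponent of such a repetition tends, as the blocks grow, to a sandwiched Rényi exponent $\tilde\xi$. For noncommuting states of full rank, $\tilde\xi<\xi$. These facts suggest that (1) requires entanglement across the whole sample.

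Our main result, stated in Section 2 and proved in Section 3, shows that it does not. For every pair of states, (1) is attained by tests which are separable across blocks whose size tends to infinity arbitrarily slowly. For noncommuting states of full rank the growth is also necessary. The case of one copy per block proves the gap observed in [5], in every dimension and for all separable tests.

A separable test need not be realizable by classical communication [4], and here the difference appears in the exponent, although both hypotheses are product states. We show that interactive protocols attain (1) for some divisions and miss it for all sufficiently fine ones. We also find the exact exponent of one-way protocols. It is the value of a martingale control problem for the $\alpha$-$z$ Rényi divergences of [3]. An advantage of two-way over one-way communication was previously known for testing an entangled pure state against white noise [12].

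**2. Mathematical setting and the main theorems.** Let $\rho,\sigma$ be states on $\mathbb C^d$ with $\rho\sigma\ne0$; orthogonal states are trivially distinguished. A state is *faithful* if it has full rank. We write $\rho(M)=\operatorname{Tr}[\rho M]$ and $[v]=|v\rangle\langle v|$. For $0<s<1$ and $z>0$, put

$$\psi(s,z)=-\log\operatorname{Tr}\big[(\rho^{(1-s)/2z}\sigma^{s/z}\rho^{(1-s)/2z})^z\big].$$

Thus $\xi=\sup_s\psi(s,1)$. The function $\psi$ is nonnegative, jointly concave and nondecreasing in $z$, and $\psi(s,z)/z$ is nonincreasing in $z$. All of this follows from Lemma 3.1 below. We write $\psi(s,\infty)$ for the limit in $z$, which is the log-Euclidean quantity.

Suppose that $\rho,\sigma$ are faithful and do not commute. Then $\psi$ extends continuously by zero to $s=0,1$. The function $\psi(\cdot,1)$ is strictly concave, with a unique maximizer $s_*\in(0,1)$. Moreover,

$$\gamma:=\psi(s_*,2)-\xi>0,\tag{2}$$

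because $\operatorname{Tr}[X^2Y^2]-\operatorname{Tr}[XYXY]=\frac12\|XY-YX\|_2^2$ for $X=\rho^{(1-s_*)/2}$ and $Y=\sigma^{s_*/2}$. By concavity, $\psi(s_*,z)<\xi$ for all $z<1$.

Let laboratory $l$ hold $n_l$ copies, where $n_1+\dots+n_m=n$. A test $0\le T\le\mathbf 1$, accepting $\sigma$, has Bayesian error probability

$$\operatorname{Err}(T)=\tfrac12\big(\rho^{\otimes n}(T)+\sigma^{\otimes n}(\mathbf 1-T)\big).$$

An operator is *separable* if it is a sum of products $M_1\otimes\dots\otimes M_m$ of positive operators, one for each laboratory. A test is separable if both $T$ and $\mathbf 1-T$ are.

A *protocol* of local operations and classical communication is described by a finite rooted tree. Each node carries a positive product operator, and the root carries $\mathbf 1$. The children of a node arise when one laboratory splits its own factor into a sum of positive operators. Each leaf is assigned a decision. The protocol is *one-way* if laboratories $1,\dots,m$ act once each, in this order. The infima of the error over separable tests, all protocols and one-way protocols satisfy

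$$\operatorname{Err}_n^{\rm sep}\le\operatorname{Err}_n^{\leftrightarrow}\le\operatorname{Err}_n^{\to}.$$

By [18], all three are at least $e^{-n\xi-o(n)}$.

THEOREM 2.1 (Separable Chernoff bound). (i) *Let $m$ laboratories hold $k$ copies each. For all $\pi_0,\pi_1>0$ and $0<s<1$, some separable test $T$ satisfies*

$$\pi_0\rho^{\otimes n}(T)+\pi_1\sigma^{\otimes n}(\mathbf 1-T)\le2\pi_0^{1-s}\pi_1^s\Big(2^{30}(k+1)^{6d^2+2}e^{-(k-1)\psi(s,1)}\Big)^m.\tag{3}$$

*Consequently, for every sequence of divisions with $m=o(n)$,*

$$\lim_{n\to\infty}-\frac1n\log\operatorname{Err}_n^{\rm sep}=\xi.\tag{4}$$

(ii) *If $\rho,\sigma$ are faithful and do not commute, and each laboratory holds a fixed number $k$ of copies, then $\limsup_n-n^{-1}\log\operatorname{Err}_n^{\rm sep}<\xi$.*

Since the weights in (3) are arbitrary, separable tests also attain the quantum Hoeffding bound when $m=o(n)$, by the argument of [10].

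The next theorem concerns protocols with no limit on the number of rounds.

THEOREM 2.2 (Interactive protocols). *Let $\rho,\sigma$ be faithful and noncommuting.*

(i) *Let $m$ be fixed and $n_l/n\to\theta_l>0$. Put*

$$z_*=\min(s_*,1-s_*),\qquad r_*=\frac{\xi-\psi(s_*,z_*)}{\psi(s_*,\infty)-\xi}<\infty.$$

*If $\theta_l\ge r_*(\theta_1+\dots+\theta_{l-1})$ for all $l$, then $-n^{-1}\log\operatorname{Err}_n^{\leftrightarrow}\to\xi$. It suffices that each laboratory acts twice.*

(ii) *Let $K$ be the least number with $e^{-K}\sigma\le\rho\le e^K\sigma$. If no laboratory holds more than $\theta n$ copies, where $0<\theta<\gamma/(K+3\xi)$, then*

$$\limsup_{n\to\infty}-\frac1n\log\operatorname{Err}_n^{\leftrightarrow}\le\xi-\frac\theta6\big(\gamma-\theta(K+3\xi)\big)<\xi.\tag{5}$$

For example, take two qubit states whose Bloch vectors have length $1-\delta$ and enclose a fixed angle $2\phi\in(0,\pi)$. Then $s_*=1/2$. As $\delta\to0$, each of $\xi$, $\gamma$ and $2\psi(\frac12,\frac12)$ tends to $-\log\cos^2\phi$, while

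$$K\sim\log(1/\delta),\qquad\psi(\tfrac12,\infty)\sim\tfrac12(1-\cos\phi)\log(1/\delta).$$

So there are $c_1,c_2>0$ such that, for small $\delta$, $m$ equal laboratories attain $\xi$ if $m\le c_1\log(1/\delta)$ and miss it if $m\ge c_2\log(1/\delta)$. We do not determine the exact threshold, or the exact interactive exponent beyond it.

For one-way protocols the answer is complete. Write $\hat s=\max(s,1-s)$, so that the sandwiched exponent of the Introduction is $\tilde\xi=\max_s\psi(s,\hat s)$.

THEOREM 2.3 (One-way protocols). *Let $\rho,\sigma$ be faithful, let $m$ be fixed, and let $n_l/n\to\theta_l>0$. Define $V_{m+1}=0$ and*

$$V_l(s)=\sup_{S:\ \mathbb ES=s}\big\{\theta_l\,\psi(s,\mathbb E\hat S)+\mathbb EV_{l+1}(S)\big\},\qquad 0\le s\le1,\tag{6}$$

*where $S$ ranges over random variables with finitely many values in $[0,1]$. Then*

$$\lim_{n\to\infty}-\frac1n\log\operatorname{Err}_n^{\to}=\xi^{\to}:=\sup_sV_1(s).$$

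*Moreover, $\tilde\xi\le\xi^\to\le(1+\max_l\theta_l)\tilde\xi$. If $m\ge2$ and the states do not commute, then $\xi^\to<\xi$.*

**3. Proof of the main theorem.** We begin with a standard reduction to polynomial dimension.

LEMMA 3.1. *For each $k$ there are states $\rho_k,\sigma_k$ in dimension $D\le(k+1)^{d^2}$ such that the pairs $(\rho^{\otimes k},\sigma^{\otimes k})$ and $(\rho_k,\sigma_k)$ can be converted into each other by channels. Write*

$$\rho_k=\sum_i\lambda_i[x_i],\qquad\sigma_k=\sum_j\mu_j[y_j],\qquad o_{ij}=\langle x_i|y_j\rangle,$$

*with orthonormal eigenbases and nonincreasing eigenvalues. Then*

$$D^{-1-2z}e^{-k\psi(s,z)}\le\max_{i,j}\lambda_i^{1-s}\mu_j^s|o_{ij}|^{2z}\le e^{-k\psi(s,z)},\tag{7}$$

$$\max_{i,j}\min(\lambda_i,\mu_j)|o_{ij}|^2=e^{-k\xi+o(k)}.\tag{8}$$

PROOF. The permutation invariant operators form an algebra $\bigoplus_\nu\mathcal B(\mathbb C^{d_\nu})\otimes\mathbf 1$ of dimension at most $(k+1)^{d^2}$. Both tensor powers belong to it. Discarding the maximally mixed factors gives $\rho_k,\sigma_k$, with $D=\sum d_\nu$, and these factors can be restored.

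The trace defining $\psi$ is homogeneous of degree one in the pair, additive over direct sums and multiplicative over tensor products. Hence

$$\|\rho_k^{(1-s)/2z}\sigma_k^{s/2z}\|_{2z}^{2z}=e^{-k\psi(s,z)}.$$

The Schatten quantity $\|\cdot\|_{2z}$ lies between the largest modulus of a matrix entry and $D^{1+1/2z}$ times that modulus. This gives (7).

For the spectral projections $P_\lambda,Q_\mu$ of the two tensor powers, Section 3 of [18] shows that

$$\sum_{\lambda,\mu}\min(\lambda,\mu)\operatorname{Tr}[P_\lambda Q_\mu]=e^{-k\xi+o(k)}.\tag{9}$$

The left side is also homogeneous and additive, so the reduction leaves it unchanged. This gives (8). □

All three classes of tests are stable under local channels. Each laboratory may therefore work with its reduced pair.

The next lemma is the central step. It writes the identity as a sum of positive terms, each already good for classical testing, plus small off-diagonal terms.

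LEMMA 3.2. *Let $\Lambda\subset\{1,\dots,D\}^2$ be closed under decreasing either coordinate. Suppose that $|o_{ij}|\le\kappa\le(16D)^{-2}$ on $\Lambda$. Then there are vectors $g_i,u_i,v_j$ of squared norm at most $2$, and numbers $r_{ij}$, such that*

$$\mathbf 1=\sum_i[g_i]+\frac1{32}\sum_i[u_i]+\frac1{32}\sum_j[v_j]+\sum_{(i,j)\in\Lambda}E_{ij},\tag{10}$$

*where $E_{ij}=r_{ij}|u_i\rangle\langle v_j|+\bar r_{ij}|v_j\rangle\langle u_i|$, and:*

(a) *$g_i$ and $u_i$ are orthogonal to $x_{i'}$ for $i'<i$, and to $y_j$ for $(i,j)\in\Lambda$;*

(b) *$v_j$ is orthogonal to $y_{j'}$ for $j'<j$, and to $x_i$ for $(i,j)\in\Lambda$;*

(c) *$|r_{ij}|\le4D\max\{|o_{i'j'}|:i'\le i,\ j'\le j\}$.*

PROOF. Consider $x_1,\dots,x_i$ together with those $y_j$ for which $(i,j)\in\Lambda$. Their Gram matrix is within $D\kappa$ of the identity in operator norm. Let $u_i$ be the vector in their span which has inner product $1$ with $x_i$ and $0$ with the others. Then

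$$\|u_i-x_i\|^2=\|u_i\|^2-1\le(1-D\kappa)^{-1}-1\le2D\kappa.$$

Define $v_j$ symmetrically.

The matrices $U=(\langle x_i|u_{i'}\rangle)$ and $V=(\langle y_j|v_{j'}\rangle)$ are lower triangular. They differ from the identity by at most $(2D^2\kappa)^{1/2}<1/2$ in norm, so they and their inverses have norm at most $2$. Put

$$(r_{ij})=U^{-1}(o_{ij})(V^*)^{-1},\qquad R=\sum_{(i,j)\in\Lambda}r_{ij}|u_i\rangle\langle v_j|.$$

By triangularity, $r_{ij}$ involves only the $o_{i'j'}$ with $i'\le i$ and $j'\le j$, which proves (c). For the same reason, $\langle x_i|R|y_j\rangle=o_{ij}$ on $\Lambda$. Also $\|R\|\le4\cdot D\cdot4D\kappa\le1/16$. Therefore

$$B=\mathbf 1-R-R^*-\frac1{32}\sum_i[u_i]-\frac1{32}\sum_j[v_j]$$

satisfies $\frac12\le B\le2$.

We claim that

$$\langle x_i|B|y_j\rangle=0,\qquad(i,j)\in\Lambda.\tag{11}$$

The contributions of $\mathbf 1$ and $R$ cancel. Consider a term $\langle x_i|v_{j'}\rangle\langle u_{i'}|y_j\rangle$ coming from $R^*$, with $(i',j')\in\Lambda$. If its first factor is nonzero, then $j'>j$; hence $(i',j)\in\Lambda$ and the second factor vanishes. If the first factor of $\langle x_i|u_{i'}\rangle\langle u_{i'}|y_j\rangle$ is nonzero, then $i'\le i$, and again the second vanishes. The terms $[v_{j'}]$ are symmetric. This proves (11).

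Let $B=\sum_i[g_i]$ be the Cholesky decomposition in the basis $(x_i)$. Then $\|g_i\|^2\le2$, and $g_i\perp x_{i'}$ for $i'<i$. Since $Bx_i=\sum_{i'\le i}g_{i'}\langle g_{i'}|x_i\rangle$ with nonzero last coefficient, $g_i$ lies in the span of $Bx_1,\dots,Bx_i$. By (11), it is orthogonal to $y_j$ for $(i,j)\in\Lambda$. □

We apply the lemma with parameters $0<s<1$, $z\ge1$ and $0<c\le1$, setting

$$a=\frac c{64D},\qquad\kappa=\frac a{4D},\qquad\eta=\kappa^{-2z}e^{-k\psi(s,z)},\qquad\Lambda=\{(i,j):\lambda_i^{1-s}\mu_j^s>\eta\}.$$

Its hypothesis follows from (7). Put

$$\mu_i'=\max\{\mu_j:(i,j)\notin\Lambda\},\qquad\lambda_j'=\max\{\lambda_i:(i,j)\notin\Lambda\},$$

where an empty maximum is zero. By (a) and (b), the values of $(\rho_k,\sigma_k)$ are at most $(2\lambda_i,2\mu_i')$ on $[g_i]$ and $[u_i]$, and at most $(2\lambda_j',2\mu_j)$ on $[v_j]$. By definition,

$$\lambda_i^{1-s}(\mu_i')^s\le\eta,\qquad(\lambda_j')^{1-s}\mu_j^s\le\eta.\tag{12}$$

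For $(i,j)\in\Lambda$ we have $\mu_i'\le\mu_j$ and $\lambda_j'\le\lambda_i$. By (c) and (7), the numbers $t_{ij}=|r_{ij}|^2/a^2$ satisfy

$$t_{ij}\le1,\qquad\lambda_i^{1-s}\mu_j^s\,t_{ij}^{z'}\le\kappa^{-2z'}e^{-k\psi(s,z')}\quad\text{for all }z'>0.\tag{13}$$

Each off-diagonal term can be made positive in two ways. Put

$$\Delta_{ij}^+=a[u_i]+at_{ij}[v_j],\qquad\Delta_{ij}^-=at_{ij}[u_i]+a[v_j].$$

Both satisfy $-\Delta_{ij}^\pm\le E_{ij}\le\Delta_{ij}^\pm$; for instance, $\Delta_{ij}^+\pm E_{ij}=[a^{1/2}u_i\pm a^{-1/2}\bar r_{ij}v_j]$. The first is unlikely under $\sigma_k$ and the second under $\rho_k$:

$$\sigma_k(\Delta_{ij}^+)\le4aQ_{ij},\qquad\rho_k(\Delta_{ij}^-)\le4aP_{ij},\tag{14}$$

where

$$P_{ij}=\max(\lambda_j',t_{ij}\lambda_i),\qquad Q_{ij}=\max(\mu_i',t_{ij}\mu_j).$$

The weights $t_{ij}\lambda_i$ and $t_{ij}\mu_j$ play the part of the distributions $|o_{ij}|^2\lambda_i$ and $|o_{ij}|^2\mu_j$ of [18].

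PROOF OF THEOREM 2.1(i). 1. *A classical alphabet.* Take $z=1$ and $c=1/(32k)$. Write (10) as $\mathbf 1=\sum_eE_e$, and call its first $3D$ terms *diagonal*. For a diagonal symbol put $\Delta_e^\pm=E_e$, $P_e=\rho_k(E_e)$ and $Q_e=\sigma_k(E_e)$.

By (12) and (13), $P_e^{1-s}Q_e^s$ is at most $2\eta$ for a diagonal symbol and at most $\eta$ otherwise. Hence

$$\sum_eP_e^{1-s}Q_e^s\le H:=7D^2\eta\le2^{29}(k+1)^{6d^2+2}e^{-k\psi(s,1)}.\tag{15}$$

By the choice of $a$, the operator $\sum_\Lambda(\Delta_{ij}^++\Delta_{ij}^-)$ is a combination of the diagonal $E_e$ with coefficients in $[0,c]$. Let $c_e$ be the coefficients of $\sum_\Lambda\Delta_{ij}^+$. Then

$$F=\sum_\Lambda(E_{ij}+\Delta_{ij}^+),\qquad G=\sum_{e\text{ diagonal}}(1-c_e)E_e$$

are positive, and $F+G=\mathbf 1$.

2. *Separable words.* For a word $\mathbf e=(e_1,\dots,e_m)$, let $E_{\mathbf e},\Delta_{\mathbf e}^\pm,P_{\mathbf e},Q_{\mathbf e}$ be the corresponding products. Put $\Delta_{\mathbf e}=\Delta_{\mathbf e}^+$ if $\pi_1Q_{\mathbf e}\le\pi_0P_{\mathbf e}$, and $\Delta_{\mathbf e}=\Delta_{\mathbf e}^-$ otherwise. The usual averaging over signs (compare [9]) gives

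$$\Delta_{\mathbf e}^\pm+E_{\mathbf e}=2^{1-m}\sum_{\substack{\varepsilon\in\{-1,1\}^m\\ \varepsilon_1\cdots\varepsilon_m=1}}\ \bigotimes_l(\Delta_{e_l}^\pm+\varepsilon_lE_{e_l}).$$

Thus $\Delta_{\mathbf e}+E_{\mathbf e}$ is separable. Averaging over the other parity shows that $E_{\mathbf e}\le\Delta_{\mathbf e}$.

Define the *cost* of a positive operator $M$ as $\min\{\pi_0\rho_k^{\otimes m}(M),\pi_1\sigma_k^{\otimes m}(M)\}$. By (14), the cost of $\Delta_{\mathbf e}+E_{\mathbf e}$ is at most

$$2\min(\pi_0P_{\mathbf e},\pi_1Q_{\mathbf e})\le2\pi_0^{1-s}\pi_1^sP_{\mathbf e}^{1-s}Q_{\mathbf e}^s.\tag{16}$$

3. *Normalization.* The added operators $\Delta_{\mathbf e}$ must be taken from somewhere. For $J\subset\{1,\dots,m\}$, let $N_J$ be the tensor product with $F$ at the places in $J$ and $G$ elsewhere. Then $\sum_JN_J=\mathbf 1$. Put $L=\lceil m/k\rceil$. Expanding in symbols gives

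$$\sum_{|J|\ge L}N_J=\sum_{\mathbf e}\omega_{\mathbf e}E_{\mathbf e},\qquad0\le\omega_{\mathbf e}\le1,$$

because all coefficients are nonnegative and the sum over all $J$ gives each word the coefficient one. Therefore

$$\mathbf 1=\sum_{\mathbf e}\omega_{\mathbf e}(\Delta_{\mathbf e}+E_{\mathbf e})+\sum_{0<|J|<L}N_J+\Big(G^{\otimes m}-\sum_{\mathbf e}\omega_{\mathbf e}\Delta_{\mathbf e}\Big).\tag{17}$$

We show that the last bracket is a nonnegative combination of diagonal words. To bound the coefficients of the subtracted sum, replace every $\Delta_{ij}^\pm$ in it by $\Delta_{ij}^++\Delta_{ij}^-$. In the contribution of a given $J$, each place in $J$ then supplies a factor at most $2c$, and each other place a factor at most $1$. So each diagonal word is subtracted with coefficient at most

$$\sum_{p\ge L}\binom mp(2c)^p\le\sum_{p\ge L}\Big(\frac{2\mathrm e\,cm}p\Big)^p\le\sum_{p\ge L}\Big(\frac{\mathrm e}{16}\Big)^p\le4^{-L}.$$

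Its coefficient in $G^{\otimes m}$ is at least $(1-c)^{kL}\ge(31/32)^L$. Hence (17) is a measurement with separable elements, the last bracket being split into its diagonal words.

4. *The error.* Assign to each outcome the cheaper decision. The left side of (3) is then the sum of the costs. For the first sum in (17) use (16). In the other terms, split each factor $G$ into diagonal symbols and use $F\le\mathbf 1$. By (15), the total is at most

$$\pi_0^{1-s}\pi_1^s\Big(2H^m+\sum_{|J|<L}H^{m-|J|}\Big).$$

Since $k(m-|J|)\ge(k-1)m$ for $|J|<L$, this proves (3).

For (4), fix $k$ and let each laboratory cut its copies into blocks of size $k$. Fewer than $mk=o(n)$ copies are left over. A test separable across the blocks is separable across the laboratories. Apply (3), let $n\to\infty$ and then $k\to\infty$, and optimize over $s$. The opposite inequality is the theorem of [18]. □

PROOF OF THEOREM 2.1(ii). Replacing the states by their $k$th tensor powers, we may assume $k=1$. Put $s=s_*$ and $b=(1-s)/2$. Let $V$ and $U$ be unitaries, diagonal in fixed eigenbases of $\rho$ and $\sigma$, respectively. Set

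$$A=V\rho^b\sigma^{s/2}U,\qquad Z=A\sigma^{1/2},\qquad B=\sigma^{-1/2}A^*=U^*\sigma^{-b}\rho^bV^*.$$

Note that $\operatorname{Tr}[AA^*]=e^{-\xi}$.

1. *The operator $B$ is not normal.* Suppose that $C=B^*B=BB^*$, and put $X=\rho^{2b}$, $Y=\sigma^{-2b}$. Then

$$C=VX^{1/2}YX^{1/2}V^*=U^*Y^{1/2}XY^{1/2}U.$$

These two expressions show that $\operatorname{Tr}[C(\log X+\log Y)]$ is the derivative of $\operatorname{Tr}[X^pY^p]$ at $p=1$. The Lieb–Thirring inequality gives $\operatorname{Tr}[C^p]\le\operatorname{Tr}[X^pY^p]$ for $p\ge1$, with equality at $p=1$. Differentiating, and then using Klein's inequality, we get

$$0\ge\operatorname{Tr}[C(\log C-\log X-\log Y)]\ge\operatorname{Tr}[XY]-\operatorname{Tr}[e^{\log X+\log Y}].$$

This is impossible, since the Golden–Thompson inequality is strict for noncommuting matrices [14].

2. *A strict Cauchy–Schwarz inequality.* For a unit vector $v$,

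$$|\langle v|Z|v\rangle|^2\le\langle v|AA^*|v\rangle\langle v|\sigma|v\rangle,$$

with equality only at eigenvectors of $B$. The projections onto these eigenvectors generate a closed convex cone. This cone does not contain $\mathbf 1$. Otherwise $\mathbf 1=\sum_\nu\Pi_\nu$, where $\Pi_\nu\ge0$ has its range in the eigenspace for $\nu$. Then $B^p=\sum\nu^p\Pi_\nu$ for all integers $p\ge0$. Each $\Pi_\nu$, and hence $B^*$, would be a polynomial in $B$, contrary to step 1.

By separation, some self-adjoint $\Xi$ has negative trace and is strictly positive on all these eigenvectors. For small $\varepsilon>0$, compactness of the unit sphere shows that $W=AA^*+\varepsilon\Xi$ satisfies

$$|\langle v|Z|v\rangle|^2<\langle v|W|v\rangle\langle v|\sigma|v\rangle\quad\text{for all unit }v.$$

In particular $W>0$. The same $W$ serves for all nearby $(U,V)$. So there is one number $q<e^{-\xi}$ such that every $(U,V)$ has such a $W$ with $\operatorname{Tr}W\le q$. Writing a separable $M\le\mathbf 1$ as a sum of rank-one product operators and applying Cauchy–Schwarz, we obtain

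$$|\operatorname{Tr}[MZ^{\otimes n}]|^2\le\operatorname{Tr}[MW^{\otimes n}]\,\sigma^{\otimes n}(M)\le q^n\sigma^{\otimes n}(M).\tag{18}$$

3. *Conclusion.* Refine the spectral projections in (9) to the polynomially many type projections of the two eigenbases. Some pair $P,Q$ of these, with eigenvalues $\lambda,\mu$, satisfies $\min(\lambda,\mu)\operatorname{Tr}[PQ]\ge e^{-n\xi-o(n)}$.

Let $T$ be a separable test. Suppose first that $M=\mathbf 1-T$ has $|\operatorname{Tr}[MPQ]|\ge\frac12\operatorname{Tr}[PQ]$. The operator $\lambda^b\mu^{1-b}PQ$ is a Fourier coefficient of $(U,V)\mapsto Z^{\otimes n}$. So (18) gives

$$\sigma^{\otimes n}(\mathbf 1-T)\ge q^{-n}e^{-2n\xi-o(n)},$$

whose exponent is smaller than $\xi$. Otherwise $|\operatorname{Tr}[TQP]|\ge\frac12\operatorname{Tr}[PQ]$, and the same argument with the states exchanged bounds $\rho^{\otimes n}(T)$. □

**4. Proofs for interactive protocols.** In a separable test, the choice between $\Delta^+$ and $\Delta^-$ may depend on the whole word. A protocol can imitate this by announcing the symbols first and choosing afterwards. The second step resembles the unanimity rule for pure states [1, 15].

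PROOF OF THEOREM 2.2(i). Each laboratory applies the construction of Section 3 with $k=n_l$, $s=s_*$, $c=1$ and a fixed $z\ge1$. We write $\lesssim$ for an inequality up to a factor polynomial in $n$.

In the first round, each laboratory announces the outcome of the measurement consisting of the operators

$$M_{ij}=a[u_i]+a[v_j]+E_{ij},\qquad(i,j)\in\Lambda,$$

together with the $[g_i]$ and the remaining multiples of $[u_i]$ and $[v_j]$ in (10). We call the latter outcomes diagonal. An outcome $M_{ij}$ can be refined in two ways:

$$M_{ij}=(\Delta_{ij}^++E_{ij})+a(1-t_{ij})[v_j]=(\Delta_{ij}^-+E_{ij})+a(1-t_{ij})[u_i].\tag{19}$$

Each laboratory keeps a public record $(p_l,q_l)$ and a number $t_l$. After the outcome $M_{ij}$, these are $(\lambda_i,\mu_j)$ and $t_{ij}$. After a diagonal outcome, they are its two probabilities and $1$. By (12) and (13),

$$p_l^{1-s}q_l^s\,t_l\lesssim e^{-n_l\xi},\qquad p_l^{1-s}q_l^s\,t_l^{z_*}\lesssim e^{-n_l\psi(s,z_*)}.\tag{20}$$

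In the second round, laboratories $1,\dots,m$ act in turn. Each uses the first refinement in (19) if the current records satisfy $\prod p_l\ge\prod q_l$, and the second otherwise.

Consider the first refinement. We call its outcome *regular* if it is $\Delta_{ij}^++E_{ij}$ and $\mu_i'\le t_{ij}\mu_j$. The record then becomes $(p_l,t_lq_l)$. This bounds the two probabilities of the outcome, since $\Delta_{ij}^++E_{ij}\le2\Delta_{ij}^+$ and $8a\le1$. Any other outcome has probabilities at most $(\lambda_i,\mu_i')$ or $(\lambda_j',\mu_j)$, and this pair becomes the record. By (12), such an irregular record satisfies

$$p_l^{1-s}q_l^s\lesssim e^{-n_l\psi(s,z)}.\tag{21}$$

The second refinement is symmetric, with regular record $(t_lp_l,q_l)$. A laboratory with a diagonal outcome does nothing and counts as regular. In every case, the final record bounds the local probabilities and satisfies $p_l^{1-s}q_l^s\lesssim e^{-n_l\psi(s,z_*)}$.

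The decision is by maximum likelihood. Fix a transcript, and let $l$ be its last irregular laboratory, with $l=0$ if there is none. Let $p,q$ be the products of the records just after laboratory $l$ acts in the second round, or at the start of that round if $l=0$. A regular outcome decreases only the smaller product, so all later laboratories choose the same refinement. The error contributed by the transcript is therefore at most

$$\min(p,q)\prod_{l'>l}t_{l'}\le p^{1-s}q^s\prod_{l'>l}t_{l'}.$$

For $l=0$ this is $\lesssim e^{-n\xi}$. For $l\ge1$, (20) and (21) show that its exponent is at least

$$\psi(s,z_*)\sum_{l'<l}\theta_{l'}+\psi(s,z)\theta_l+\xi\sum_{l'>l}\theta_{l'}.$$

By hypothesis, the limit of this expression as $z\to\infty$ is at least $\xi$. There are only polynomially many transcripts, so the assertion follows. □

For the converse we stop the protocol at an intermediate stage, an idea from [4]; see also [16]. We stop when the evidence for one hypothesis outweighs anything that a single laboratory could contribute.

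PROOF OF THEOREM 2.2(ii). Merging laboratories can only reduce the error. Merge pairs as long as no laboratory exceeds $\theta n$ copies; then $m\le2/\theta+1\le3/\theta$.

1. *Comparison vectors.* Apply (8) in laboratory $l$. We obtain unit vectors $x_l,y_l$ and a number $\nu_l\le1$ such that the two local states dominate $\nu_l[x_l]$ and $\nu_l[y_l]$. With $t_l=|\langle x_l|y_l\rangle|^2$, we have $\nu_lt_l\ge e^{-n_l\xi-o(n)}$. Also $\nu_lt_l^2\le e^{-n_l(\xi+\gamma)}$, by (2) and (7). Writing $\nu=\prod\nu_l$ and $t=\prod t_l$, we get

$$\nu t\ge e^{-n\xi-o(n)},\qquad t\le e^{-n\gamma+o(n)},\qquad t_l\ge e^{-n\theta\xi-o(n)}.\tag{22}$$

2. *A random path.* At a node $\bigotimes M_l$, put $f_l=|\langle x_l|M_l|y_l\rangle|$. When laboratory $l$ acts, pass to a child with probability proportional to its $f_l$. Let $w_l$ be the product of the transition probabilities at the moves of laboratory $l$ so far. The probability of visiting the node is $w=\prod w_l$.

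By the triangle inequality, $f_l/w_l$ never decreases along the path, so $f_l\ge w_l\sqrt{t_l}$. The processes

$$a_l=\langle x_l|M_l|x_l\rangle/w_l,\qquad b_l=\langle y_l|M_l|y_l\rangle/w_l$$

are nonnegative supermartingales starting at $1$, and $a_lb_l\ge t_l$. By the maximal inequality, with probability at least $1/2$ none of them ever exceeds $4m$. Call a node *good* if this bound holds on the path to it. At good nodes,

$$|\log(a_l/b_l)|\le\delta:=\max_l\log(16m^2/t_l)\le n\theta\xi+o(n).$$

Put $a=\prod a_l$, $b=\prod b_l$ and $h=n\theta K+\delta$. Stop at the first node with $|\log(a/b)|\ge h$, or at a leaf. The good stopping nodes have total weight at least $1/2$. At each of them $|\log(a/b)|\le h+2\delta$. Since $ab\ge t$, (22) gives

$$\min(a,b)\ge t\Gamma,\qquad\Gamma:=t^{-1/2}e^{-h/2-\delta}\ge e^{n(\gamma-\theta K-3\theta\xi)/2-o(n)}.\tag{23}$$

3. *The error below a good stopping node.* A leaf contributes at least $\nu w\min(a,b)\ge\nu tw\Gamma$ to the sum of the two error probabilities.

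At any other good stopping node, assume by symmetry that $a/b\ge e^h$. By (23), some $l$ has $b_l/t_l\ge\Gamma^{1/m}$. Put

$$\beta=\prod_{l'\ne l}\frac{b_{l'}}{a_{l'}}\le e^{-n\theta K},\qquad X=\sqrt\beta\;y_l\otimes\bigotimes_{l'\ne l}x_{l'},\qquad Y=\bigotimes_{l'}y_{l'}.$$

The state of laboratory $l$ under the first hypothesis dominates $e^{-n_lK}\nu_l[y_l]\ge\beta\nu_l[y_l]$. So the two global states dominate $\nu[X]$ and $\nu[Y]$. The operator $M$ of the node satisfies

$$\langle X|M|X\rangle=\langle Y|M|Y\rangle=wb,\qquad|\langle X|M|Y\rangle|^2\ge\beta w^2b_l^2\,t/t_l.$$

The leaves below the node split $M$ as $M^\rho+M^\sigma$, according to their decisions. Cauchy–Schwarz gives

$$|\langle X|M|Y\rangle|^2\le2wb\big(\langle X|M^\sigma|X\rangle+\langle Y|M^\rho|Y\rangle\big).$$

These leaves therefore contribute at least

$$\frac{\nu tw}2\,\frac{b_l}{t_l}\prod_{l'\ne l}a_{l'}^{-1}\ge\frac{\nu tw\,\Gamma^{1/m}}{2(4m)^m}.$$

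Sum over the good stopping nodes and use (22), (23) and $m\le3/\theta$. This gives (5), uniformly over all protocols. □

## APPENDIX

Here we prove the formula for one-way protocols. The measurement is obtained by orthonormalizing eigenvectors of the two states, as in [17, 19]. The order in which they are taken is dictated by the later laboratories.

PROOF OF THEOREM 2.3. 1. *The induction.* Let $e_l(u,v)$ be the least sum of the two error probabilities, with weights $u,v$, that laboratories $l,\dots,m$ can achieve. Then $e_{m+1}(u,v)=\min(u,v)$ and

$$e_l(u,v)=\inf\sum_ce_{l+1}(up_c,vq_c).$$

The infimum is over measurements in laboratory $l$, and $p_c,q_c$ are the probabilities of outcome $c$. We prove by backward induction that, uniformly in $u,v>0$,

$$e_l(u,v)=e^{o(n)}\inf_{0\le s\le1}u^{1-s}v^se^{-nV_l(s)}.\tag{24}$$

This is clear for $l=m+1$. For the inductive step, put

$$\Phi(p,q)=\inf_s(up)^{1-s}(vq)^se^{-nV_{l+1}(s)}.$$

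This function is nondecreasing and homogeneous of degree one. We must estimate $\inf\sum_c\Phi(p_c,q_c)$. For faithful states, (7) also holds at $s=0,1$ by continuity.

2. *Upper risk bound.* Fix $S$, and put $s=\mathbb ES$ and $z=\mathbb E\hat S\ge\hat s$. Apply Lemma 3.1 with $k=n_l$, and set

$$\tau_{ij}=\bigg(\frac{e^{-k\psi(s,z)}}{\lambda_i^{1-s}\mu_j^s}\bigg)^{1/z},\qquad R=u^{1-s}v^se^{-k\psi(s,z)-n\mathbb EV_{l+1}(S)}.$$

By (7), $|o_{ij}|^2\le\tau_{ij}$. The numbers $\tau_{ij}$ are nondecreasing in both indices. Since $z\ge\hat s$, the product $\lambda_i\tau_{ij}$ is nonincreasing in $i$, and $\mu_j\tau_{ij}$ is nonincreasing in $j$. Moreover,

$$\min\{\Phi(\lambda_i,\mu_j\tau_{ij}),\ \Phi(\lambda_i\tau_{ij},\mu_j)\}\le R.\tag{25}$$

Indeed, for every value of $S$ the left side is at most $(u\lambda_i)^{1-S}(v\mu_j)^S\tau_{ij}^{\hat S}e^{-nV_{l+1}(S)}$, and we may average the logarithms.

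Build a list of vectors, starting from $i=j=1$. Continue as long as $i,j\le D$ and $\tau_{ij}\le(2D)^{-2}$. If the first term in (25) is at most $R$, append $x_i$ and increase $i$. Otherwise append $y_j$ and increase $j$. The Gram matrix of the list is within $1/2$ of the identity. Orthonormalize the list in order. The coefficients of each resulting vector then have squared norm at most $2$.

The vector $g$ obtained from $x_i$ at stage $(i,j)$ is orthogonal to the earlier vectors of both bases. For $j'\ge j$ it satisfies

$$|\langle g|y_{j'}\rangle|^2\le2\sum_{i'\le i}|o_{i'j'}|^2\le2D\tau_{ij'}.$$

Hence $\rho_k([g])\le\lambda_i$ and $\sigma_k([g])\le2D^2\mu_j\tau_{ij}$, so this outcome contributes at most $2D^2R$. The same holds for a vector obtained from $y_j$.

If the list does not span the space, it ended at a stage with $\tau_{ij}>(2D)^{-2}$. The remaining projection has probabilities at most $D\lambda_i$ and $D\mu_j$. By (25), it contributes at most $4D^3R$. The total is at most $6D^3R$, and optimizing over $S$ gives the upper bound in (24).

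3. *Lower risk bound.* Suppose that the two local states dominate $\lambda[x]$ and $\mu[y]$, for unit vectors with $t=|\langle x|y\rangle|^2>0$. Given a measurement $(M_c)$, let $w_c$ be the probability distribution proportional to $|\langle x|M_c|y\rangle|$. Put

$$a_c=\langle x|M_c|x\rangle/w_c,\qquad b_c=\langle y|M_c|y\rangle/w_c.$$

As in Section 4, $a_cb_c\ge t$, and the outcomes with $a_c,b_c\le4$ have weight at least $1/2$. On these outcomes, $a_c^{1-s}b_c^s\ge t^{\hat s}/4$ for every $s$. Therefore

$$\sum_c\Phi(p_c,q_c)\ge\frac18\inf_s(u\lambda)^{1-s}(v\mu)^st^{\hat s}e^{-nV_{l+1}(s)}.\tag{26}$$

Fix $k$ and divide the copies of laboratory $l$ into groups of size $k$, adding fewer than $k$ copies if necessary. Reduce each group by Lemma 3.1. Take $x,y$ to be products of eigenvectors, using the pairs $(i,j)$ with $o_{ij}\ne0$ in proportions $\pi_{ij}$. Up to a uniform error $O_k(1)$, minus the logarithm of the right side of (26) is the supremum over the laws of $S$ of

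$$\mathbb E\bigg[nV_{l+1}(S)-\log(u^{1-S}v^S)-\frac{n_l}k\sum_{i,j}\pi_{ij}\log\big(\lambda_i^{1-S}\mu_j^S|o_{ij}|^{2\hat S}\big)\bigg].$$

This is bilinear in $\pi$ and the law of $S$, and $\pi$ ranges over a simplex. By the minimax theorem, the minimum over $\pi$ may be taken inside the supremum. By (7), the last term then equals $n_l\psi(\mathbb ES,\mathbb E\hat S)$ up to $3n_lk^{-1}\log D$. Letting $n\to\infty$ and then $k\to\infty$ proves (24). The case $l=1$, $u=v=1/2$ is the asserted formula.

4. *Comparison with $\tilde\xi$ and $\xi$.* Constant $S$ in (6) gives $\xi^\to\ge\tilde\xi$. For $z\ge\hat s$,

$$\psi(s,z)\le(z/\hat s)\,\psi(s,\hat s)\le\tilde\xi+2\tilde\xi(z-\hat s).$$

Backward induction in (6) now yields

$$V_l(s)\le\tilde\xi\sum_{l'\ge l}\theta_{l'}+2\tilde\xi(1-\hat s)\max_{l'}\theta_{l'},$$

which gives the upper estimate.

Concavity and monotonicity of $\psi$ likewise give $V_2(s)\le(1-\theta_1)\psi(s,1)$. Hence

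$$\xi^\to\le\max_S\big\{\theta_1\psi(\mathbb ES,\mathbb E\hat S)+(1-\theta_1)\mathbb E\psi(S,1)\big\},$$

where the maximum is over all laws on $[0,1]$ and is attained by compactness. Suppose that $m\ge2$ and the states do not commute. The value $\xi$ would force $S=s_*$ almost surely, and then $\psi(s_*,\hat s_*)=\xi$. This is excluded by the remark following (2), since $\hat s_*<1$. □
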